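# How Many Mixed Columns Can Be Tolerated? A Sharp Threshold for Union and Sums of Subspaces under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the "union and sums of subspaces" model, each column of an $n\times N$ matrix is either pure (in one of $k$ subspaces) or mixed (in the sum of two). We determine the largest ratio $\rho$ of mixed to pure columns at which the subspaces can be estimated from noisy, incomplete data. We assume incoherent, separated subspaces of fixed dimension $r$, independent columns with bounded densities, about $m$ observed entries per column, $N$ at least a large power of the other parameters, and $\log N\ll m$. For Gaussian noise of variance $\epsilon^2/n$ and $k\le n/r$, there is a sharp threshold at an explicit constant times $(m\log N/\epsilon^2)^{r/2}$. Above it, every method has constant worst-case error. Below it, the minimax error is of order $\rho\,(m\log N/\epsilon^2)^{-(r+1)/2}$. In contrast, a subspace that occurs in no sum, or in two sums of non-negligible weight, can be estimated with error $N^{-1/2+o(1)}$ at any ratio. A similar lower bound holds for a bounded noise law, whereas exactly uniform noise requires no restriction on the ratio. The upper bounds are information-theoretic.**

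***Index Terms*—Missing data, union of subspaces, sum of subspaces, minimax lower bound, sharp threshold**

## I. Introduction

MEASUREMENTS collected by a monitoring network are usually noisy and incomplete. Their low-dimensional structure allows one to fill the gaps and to identify the events that generated them. When each sensor responds to one event, the data follow the union-of-subspaces (UoS) model [2]–[5]. Gao, Wang, Chow, Berger, and Seversky [1] also allowed a sensor to respond to two events. In their model a column is either *pure*, lying in a subspace $S^i$, or *mixed*, lying in a sum $S^i+S^j$.

The method of [1] treats mixed columns as outliers when it estimates $S^i$. With noise, its error is shown to vanish when the ratio of mixed to pure columns is $O(1/\log^3 n)$. One might expect a better method to remove this restriction, since the analysis already uses a super-polynomial number $N$ of columns.

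We show that under Gaussian noise the restriction can be relaxed but cannot be removed. Our setting has fixed subspace dimension $r$, bounded column densities, and $m\gg\log N$ observed entries per column; the full assumptions are in Section II. The contributions are as follows.

1. We construct two models with different orthogonal subspaces and indistinguishable observations. The mixed columns of each imitate the pure columns of the other.
2. We prove a matching upper bound. This determines the critical ratio, including its leading constant, and the minimax rate below it. At the sample sizes of [1], the critical ratio is $\Theta(\log^{5r/2}n)$. Below it the error decays only logarithmically in $N$, while the UoS model admits the rate $N^{-1/2+o(1)}$.
3. We identify two ways to escape the lower bound. It disappears for a subspace that mixes with two partners of non-negligible weight. It also disappears for the exactly uniform noise assumed in the theory of [1], although it persists for another noise law with the same support.

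Section II gives the formulation and related work, Section III states the results, and Section IV presents the example. Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Problem formulation and assumptions

Let $S^1,\dots,S^k$ ($k\ge2$) be $r$-dimensional subspaces of $\mathbb R^n$ with orthonormal bases $U^i$, and let $S^{ij}=S^i+S^j$. The $N$ columns are independent samples from
$$P=\sum_i p_i\pi_i+\sum_{i<j}p_{ij}\pi_{ij}.\tag{1}$$
The probability law $\pi_i$ is supported on $\{U^i\alpha:\|\alpha\|\le1\}$, and $\pi_{ij}$ on $\{U^i\beta_1+U^j\beta_2:\|\beta_1\|^2+\|\beta_2\|^2\le1\}$. Put $q_i=\sum_{j\ne i}p_{ij}$, where $p_{ji}=p_{ij}$. Unmarked norms are Euclidean or spectral, and $\kappa_d$ is the volume of the unit ball of $\mathbb R^d$.

Each entry is observed independently with probability $m/n$ and carries independent additive noise of known law. *Gaussian noise* has mean zero and variance $\epsilon^2/n$. *Uniform noise* is uniform on $[-\epsilon/\sqrt n,\epsilon/\sqrt n]$. In both cases $0<\epsilon\le1$.

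Fix $r\ge1$, $\mu\ge4$, $0\le\theta<1/3$, and $b>1$. The first two assumptions are those of [1].

**A1 (Coherence).** Every row of every $U^i$ has norm at most $\sqrt{\mu r/n}$.

**A2 (Separation).** $\|(U^i)^TU^j\|\le\theta$ for $i\ne j$.

**A3 (Bounded densities).** With respect to Lebesgue measure on $S^i$ and $S^{ij}$, the densities of $\pi_i$ and $\pi_{ij}$ are at most $b/\kappa_r$ and $b/\kappa_{2r}$, respectively.

A3 replaces the conditions in [1] on the number of columns in a ball. The densities are unknown and need not be smooth.

Let $\mathcal C(\rho)$ be the class of models satisfying A1–A3 with $p_i\ge p_*$ and $q_i\le\rho p_i$ for all $i$. The choice $\rho=1/p_*$ leaves the ratio unrestricted. We work in the regime
$$K\log\frac{nk}{\epsilon\,p_*\min(\rho,1)}\ \le\ \log N\ \le\ \frac mK,\tag{2}$$
where $K$ is sufficiently large. We also fix a margin $\gamma\in(0,1)$. Constants $c,C>0$ depend only on $r,\mu,\theta,b,\gamma$. The symbol $o(1)$ denotes a quantity tending to zero as $K\to\infty$, uniformly in the remaining parameters. Thus $n$, $k$, $1/\epsilon$, and $1/p_*$ are all $N^{o(1)}$.

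For subspaces of equal dimension, let $d(S,S')=\|\mathcal P_S-\mathcal P_{S'}\|$, where $\mathcal P_S$ is the orthogonal projection. This equals the largest distance from a unit vector of $S$ to $S'$. The *error* of an estimate $\{\hat S^i\}$ is its Hausdorff distance from $\{S^i\}$ in the metric $d$.

### B. Motivation and connections to existing works

In the application of [1], a subspace is the signature of one disturbance in a power system. Knowing $S^{ij}$ may suffice to impute a column, but it does not separate the two disturbances. Our results concern this identification task.

The sampling requirements of the noiseless UoS model are studied in [2], [3]. Noisy subspace clustering is analyzed in [4], [5], without mixed columns. Minimax bounds for one subspace with missing entries appear in [6], and identifiability of noisy mixtures on affine spaces is treated in [7]. We know of no earlier lower bound on the tolerable proportion of mixed columns.

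The closest lower bounds come from Gaussian deconvolution, where logarithmic rates are obtained by matching Fourier transforms at low frequencies [8]. This method has been applied to manifold estimation [9] and to the mass of an atom at a known point of the line [10]. Those results give orders of convergence. Here the singular components have unknown positions inside unknown larger subspaces, entries are missing, and we obtain an exact threshold.

We also use the modulus-of-continuity viewpoint of [11] and the estimator of [12]. The extremal problem defining our constant, and its dual, are studied in [13], [14]. Related band-limited inequalities were applied to signal recovery in [15]. Identifying components by intersecting their sums is familiar from dictionary learning [16].

## III. Recovery Limits and Performance Guarantees

### A. The threshold and the recovery method

Let $\mathcal E$ be the space of real, continuous, integrable functions on $\mathbb R^r$ whose Fourier transforms vanish outside the unit ball. We use the convention $\hat f(\xi)=\int e^{\mathrm i\xi\cdot z}f(z)\,dz$. Define
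$$\Lambda_r=\sup\{f(0):f\in\mathcal E,\ \|f\|_1=1\},\qquad \mathcal L_r=(2\pi)^r\Lambda_r/\kappa_r.\tag{3}$$
The number $\mathcal L_r$ is the normalized Nikolskii constant. It satisfies $2^{-r}\le\mathcal L_r\le1$ [14], and $\mathcal L_1=0.5409\ldots$ [13]. Set
$$T=\frac{\sqrt{m\log N}}{\epsilon},\qquad \rho^*=\frac{\Lambda_r\kappa_{2r}}{b\,\kappa_r}\,T^r=\frac{\mathcal L_r}{b\,r!}\Big(\frac T2\Big)^r.\tag{4}$$
Informally, $T$ is the highest frequency of the column distribution that is visible through the Gaussian noise. By (2), $T\to\infty$ and $T=N^{o(1)}$.

The *observation law* of a model is the law of one noisy incomplete column, including its sampling pattern. Our upper bounds use the following estimator, which is not computationally efficient.

**Subroutine 1** Minimum-Distance Fit [12]

**Input:** The observations and the finite net $\mathcal F\subset\mathcal C(\rho)$ of Appendix D.

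(i) For each ordered pair of models in $\mathcal F$, form the set on which the first observation density exceeds the second.

(ii) Select the model in $\mathcal F$ that minimizes the largest discrepancy between the probabilities of these sets and their empirical frequencies.

**Return:** The subspaces of the selected model.

### B. Performance analysis with Gaussian noise

**Theorem 1.** *Assume Gaussian noise, (2), $k\le n/r$, and $(k+\rho)p_*\le1$. For every estimator there is a model in $\mathcal C(\rho)$, with mutually orthogonal subspaces, on which the following holds with probability at least $1/2-o(1)$.*

*(i) If $\rho\ge(1+\gamma)\rho^*$, the error is at least $1/3$.*

*(ii) If $\rho\le(1+\gamma)\rho^*$, the error is at least $c\rho T^{-(r+1)}$.*

**Theorem 2.** *Assume Gaussian noise, (2), and $\rho\le(1-\gamma)\rho^*$. For every model in $\mathcal C(\rho)$, the error of Subroutine 1 is at most $C\rho T^{-(r+1)}$ with probability $1-o(1)$.*

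The transition is abrupt. The minimax error is $\Theta(1/T)$ at $\rho=(1-\gamma)\rho^*$ and at least $1/3$ at $\rho=(1+\gamma)\rho^*$.

To compare orders with [1], let $\epsilon$ be constant and let $k$ and $1/p_*$ be polynomial in $n$. The discussion of [1, Theorem 2] takes $m=\Theta(\log^3n)$, and its required number of columns has $\log N=\Theta(\log^2n)$. Then (2) holds with $K\to\infty$, and $\rho^*=\Theta(\log^{5r/2}n)$. The sufficient condition [1, (32)] is $\rho=O(\log^{-3}n)$. Even at $\rho=\log^{-3}n$, the minimax error under Gaussian noise is $\Theta((\log n)^{-3-5(r+1)/2})$.

The next result shows that the pattern of mixing matters as well as its amount.

**Theorem 3.** *Assume Gaussian noise and (2), with no upper bound on $\rho$. For every model in $\mathcal C(\rho)$, with probability $1-o(1)$, Subroutine 1 returns a subspace within $N^{-1/2+o(1)}$ of each $S^i$ for which either $q_i=0$, or $p_{ij}\ge p_*$ for at least two indices $j$.*

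With one partner, $S^i$ must be found inside $S^{ij}$, where the mixed columns can conceal it. With two partners, it is the intersection of two sums, each of which can be estimated accurately.

### C. Performance analysis with bounded noise

**Theorem 4.** *Assume (2).*

*(i) With uniform noise and no upper bound on $\rho$, the error of Subroutine 1 on every model in $\mathcal C(\rho)$ is at most $N^{-1/((2r+2)(4r+1))+o(1)}$ with probability $1-o(1)$.*

*(ii) Suppose $k\le n/r$ and $(k+\rho)p_*\le1$. There is a symmetric noise law on $[-\epsilon/\sqrt n,\epsilon/\sqrt n]$, depending on $N$, for which Theorem 1 holds with $T$ replaced by $T\sqrt{6\log N}$, both in $\rho^*$ and in the error bound.*

Thus no ratio condition is statistically necessary for exactly uniform noise. However, the analysis in [1] uses the noise only through its boundedness and sub-Gaussian tails. At the sample sizes above, a guarantee covering all bounded symmetric noise laws and all densities in A3 cannot tolerate a ratio beyond $O(\log^{7r/2}n)$.

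## IV. The Indistinguishable Example

The example replaces a point mass by a bounded function with almost the same low frequencies. Call a bounded real function $g_0$ on $\mathbb R^r$ *reproducing* if $\int g_0f=f(0)$ for all $f\in\mathcal E$. By the Hahn–Banach theorem, there is one with $\|g_0\|_\infty=\Lambda_r$. A real Schwartz function with $\hat g_0=1$ on the unit ball is also reproducing.

**Lemma 1.** *Assume (2). Fix a reproducing $g_0$ and $\tau\in(0,1/4)$. There is a real function $g$, supported within distance $o(1)$ of the origin, such that*
$$\|g\|_\infty\le((1+2\tau)T)^r\|g_0\|_\infty,\qquad |\hat g(\xi)-1|\le N^{-3}\ \text{ for }\|\xi\|\le(1+\tau)T.\tag{5}$$
*If $g_0$ is a Schwartz function, then $g$ has Lipschitz constant $O(T^{r+1})$.*

Take $U^1,\dots,U^k$ to be disjoint blocks of columns of the orthogonal discrete cosine matrix, whose entries have magnitude at most $\sqrt{2/n}$. Identify $W=S^{12}$ with $\mathbb R^r\times\mathbb R^r$, and let
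$$R_\delta(\alpha,z)=(\alpha\cos\delta-z\sin\delta,\ \alpha\sin\delta+z\cos\delta),\qquad0<\delta\le\pi/4.$$
The first model uses $S^1,\dots,S^k$. The second replaces $S^1,S^2$ by $R_\delta S^1,R_\delta S^2$. Both families are orthogonal and satisfy A1 with $\mu=4$. Their Hausdorff distance is $\sin\delta$.

Let $a$ be a Lipschitz probability density on $\mathbb R^r$ supported in $\{\tau\le\|\alpha\|\le1-\tau\}$. By taking $\tau$ small, we make $\kappa_r\|a\|_\infty$ as close to one as needed, and in particular less than $b$. Let $\Pi$ be the measure of mass two that has density $a$ on each of $S^1$ and $S^2$. Its bounded substitute is
$$G(\alpha,z)=a(\alpha)g(z)+g(\alpha)a(z).$$
Write $\Pi_\delta,G_\delta$ for the images of $\Pi,G$ under $R_\delta$.

The set $E=\operatorname{supp}G\cup\operatorname{supp}G_\delta$ has volume $o(1)$ and lies in the ball of radius $1-\tau+o(1)$. Let $M$ be the probability density on the unit ball of $W$ that equals $b/(2\kappa_{2r})$ on $E$ and is constant elsewhere. That constant is $(1+o(1))/\kappa_{2r}$.

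Put $\rho_0=\min(\rho,(1+\gamma)\rho^*)$, $p=1/(k+\rho_0)$, and $q=\rho_0p$. On $W$, the two models are
$$Q=p\Pi+q\Big(M-\frac{G-G_\delta}{2\rho_0}\Big),\qquad Q'=p\Pi_\delta+q\Big(M+\frac{G-G_\delta}{2\rho_0}\Big).\tag{6}$$
Both give weight $p$ to the uniform law on the unit ball of each $S^i$, $i\ge3$.

We have $\int(G-G_\delta)=0$, and $p\ge p_*$ under the hypotheses of Theorem 1. Hence both models belong to $\mathcal C(\rho)$ provided that
$$\|G-G_\delta\|_\infty\le\rho_0b/\kappa_{2r}.\tag{7}$$
In that case the mixed columns of each model are within $o(1)$ of the uniform law in total variation. Counts in balls of fixed radius are therefore asymptotically the same as for uniform mixed columns.

## V. Conclusion

For fixed subspace dimension, bounded densities, and the regime (2), we have found the exact ratio at which mixed columns prevent subspace recovery under Gaussian noise, together with the minimax rate below it. The lower bounds concern the individual subspaces and do not rule out accurate imputation. Efficient methods that reach the threshold, growing subspace dimension, and smooth densities remain to be studied.

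## References

[1] P. Gao, M. Wang, J. H. Chow, M. Berger, and L. M. Seversky, "Missing data recovery for high-dimensional signals with nonlinear low-dimensional structures," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[2] B. Eriksson, L. Balzano, and R. Nowak, "High-rank matrix completion," in *Proc. AISTATS*, 2012.

[3] D. Pimentel-Alarcón and R. Nowak, "The information-theoretic requirements of subspace clustering with missing data," in *Proc. ICML*, 2016.

[4] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Ann. Statist.*, vol. 42, 2014.

[5] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] C. Cai, G. Li, Y. Chi, H. V. Poor, and Y. Chen, "Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees," arXiv:1910.04267.

[7] S. Chakraborty and X. Nguyen, "Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces," arXiv:2604.17236.

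[8] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

[9] C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, "Manifold estimation and singular deconvolution under Hausdorff loss," *Ann. Statist.*, vol. 40, 2012.

[10] S. Gugushvili, B. van Es, and P. Spreij, "Deconvolution for an atomic distribution: rates of convergence," arXiv:1007.1906.

[11] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[12] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, 1985.

[13] L. Hörmander and B. Bernhardsson, "An extension of Bohr's inequality," in *Boundary Value Problems for Partial Differential Equations and Applications*. Masson, 1993.

[14] F. Dai, D. Gorbachev, and S. Tikhonov, "Estimates of the asymptotic Nikolskii constants for spherical polynomials," arXiv:1907.03832.

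[15] D. L. Donoho and B. F. Logan, "Signal recovery and the large sieve," *SIAM J. Appl. Math.*, vol. 52, 1992.

[16] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

## Appendix

### A. Sampling preserves inner products

**Lemma 2.** *Let $\omega$ contain each index independently with probability $m'/n$, where $m'\ge K^{3/4}\log N$, and let $Lx=\sqrt{n/m'}\,x_\omega$. Given at most $2k$ orthonormal bases satisfying A1, with probability at least $1-N^{-2}$ every pair $U,U'$ of them, equal or not, satisfies*
$$\|(LU)^TLU'-U^TU'\|\le K^{-1/4}.\tag{8}$$

*Proof.* Each entry of the difference is a sum of independent centered variables bounded by $\mu r/m'$, with total variance at most $\mu r/m'$. By Bernstein's inequality, its magnitude exceeds $K^{-1/4}/r$ with probability at most $2\exp(-cK^{1/4}\log N)$. A union bound over at most $4k^2r^2$ entries finishes the proof. □

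### B. Proof of Lemma 1

Put $\sigma=\epsilon/\sqrt m$, $s=10\sigma/\tau$, $T_1=(1+2\tau)T$, and $h(z)=e^{-\|z\|^2/(2s^2)}$. Define
$$\chi=(h-N^{-5})_+,\qquad g(z)=T_1^r\,g_0(T_1z)\,\chi(z).$$
The support has radius at most $s\sqrt{10\log N}=o(1)$. The supremum and Lipschitz bounds follow from $0\le\chi\le1$ and $\operatorname{Lip}(\chi)\le1/s\le T$.

Let $\psi$ be a smooth radial function supported in the unit ball and equal to one on the ball of radius $1/2$. Write $h=h_1+h_2$, where $\hat h_1(\xi)=\hat h(\xi)\psi(\xi/(\tau T))$. The Fourier transform of $h_2(s\,\cdot)$ is
$$(2\pi)^{r/2}e^{-\|\xi\|^2/2}\big(1-\psi(\xi/(10\sqrt{\log N}))\big).$$
It vanishes for $\|\xi\|\le5\sqrt{\log N}$, so each of its Schwartz seminorms is $O(N^{-5})$. Hence $\|h_2\|_1+\|h_2\|_\infty=O(N^{-5})$. Also $0\le h-\chi\le N^{-4}h^{1/5}$, and so $\|\chi-h_1\|_1=O(N^{-4})$.

For $\|\xi\|\le(1+\tau)T$, the real and imaginary parts of $h_1(z)e^{\mathrm i\xi\cdot z}$ have spectra in the ball of radius $T_1$. The reproducing property gives
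$$\hat g(\xi)=h_1(0)+O(T^rN^{-4})=1+O(N^{-4+o(1)}).\qquad\square$$

### C. Proof of Theorem 1

*1) Validity of the models.* For part (i), take $\delta=\pi/4$ and $\|g_0\|_\infty=\Lambda_r$. Since $a$ vanishes near the origin, the four terms of $G-G_\delta$ have disjoint supports. For small $\tau$,
$$\|G-G_\delta\|_\infty\le\|a\|_\infty\Lambda_r((1+2\tau)T)^r\le(1+\gamma)\Lambda_rT^r/\kappa_r=\rho_0b/\kappa_{2r}.$$
For part (ii), take a Schwartz $g_0$. Then $G$ has Lipschitz constant $O(T^{r+1})$, so (7) holds for $\delta=c\rho T^{-(r+1)}=o(1)$.

*2) Distance after smoothing.* Let $\sigma=\epsilon/\sqrt m$ and $\sigma_1^2=\sigma^2/(1+\tau)$. Let $f,f'$ be the convolutions of $Q,Q'$ with the centered Gaussian of covariance $\sigma_1^2I$ on $W$. By (6),
$$Q-Q'=p\,[(\Pi-G)-(\Pi_\delta-G_\delta)].$$
This signed measure has total variation at most $N^{o(1)}$. By (5), its Fourier transform is at most $4N^{-3}$ in magnitude for $\|\xi\|\le(1+\tau)T$. Since $\sigma^2T^2=\log N$, Plancherel's identity yields
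$$\|f-f'\|_2^2\le N^{-6+o(1)}+N^{o(1)}\int_{\|\xi\|>(1+\tau)T}e^{-\sigma_1^2\|\xi\|^2}d\xi\le N^{-1-\tau+o(1)}.$$

Let $B$ be the ball of radius $1-\tau/2$. Since $Q+Q'\ge2qM$, we have $f+f'\ge cq\ge N^{-o(1)}$ on $B$. The measure $Q-Q'$ is supported at distance at least $\tau/3$ from $B^c$. Hence $\int_{B^c}|f-f'|\le N^{o(1)}e^{-cm}\le N^{-2}$, and
$$\int(\sqrt f-\sqrt{f'})^2\le\int_B\frac{(f-f')^2}{f+f'}+\int_{B^c}|f-f'|=o(1/N).$$

*3) Missing entries.* A rescaled observed column is $Lx+\sigma Z$, with $L$ as in Lemma 2 for $m'=m$ and $Z$ standard Gaussian. Except with probability $N^{-2}$, the restriction $L_W$ of $L$ to $W$ satisfies $\|L_W\|^2\le1+\tau$.

On this event, the observation of $x\in W$ can be simulated from $x+\sigma_1Z'$, where $Z'$ is standard Gaussian on $W$. One applies $L_W$ and adds independent Gaussian noise of covariance $\sigma^2I-\sigma_1^2L_WL_W^T\succeq0$.

Squared Hellinger distance does not increase under this simulation, or on adding the components common to both models. It is therefore $o(1/N)$ for one observed column. The laws of all $N$ columns are then within $o(1)$ in total variation.

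No estimate is at distance less than $(\sin\delta)/2$ from both families. On one of the two models, the error is thus at least $(\sin\delta)/2$ with probability at least $1/2-o(1)$. This proves both parts. □

### D. Accuracy of the fit

**Lemma 3.** *The net $\mathcal F$ can be chosen so that, with probability $1-o(1)$, the selected and true observation laws are within $\eta_0$ in total variation. Here $\eta_0=N^{-1/2+o(1)}$ for Gaussian noise and $\eta_0=N^{-1/(2r+2)+o(1)}$ for uniform noise.*

*Proof.* If $\mathcal F$ is a $u$-net in total variation, the minimum-distance estimator has expected total variation error $O(u+\sqrt{\log(2|\mathcal F|)/N})$ [12]. It suffices to construct a net for fully observed noisy columns, since deleting entries cannot increase distances.

Under either noise, moving a column by $x$ changes its noisy law by at most $n\|x\|/\epsilon$. Rounding locations and weights shows that distributions on $J$ points of norm at most two have a $u$-net of log-cardinality $O(Jn\log(Jn/(\epsilon u)))$.

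For uniform noise, round each component of (1) to a grid in its subspace. This achieves accuracy $u$ with $J=N^{o(1)}u^{-2r}$. Take $u=N^{-1/(2r+2)}$.

For Gaussian noise, put $R=2\sqrt n/\epsilon$ and $\ell=\lceil8R^2+4\log N\rceil$. By Carathéodory's theorem, each component can be replaced by a law on at most $(\ell+1)^{2r}$ points of its support with the same moments through degree $\ell$. Let $\nu$ be the resulting change in $P$, and let $\varphi$ be the noise density. Then
$$\|\nu*\varphi\|_1^2\le\int\frac{(\nu*\varphi)^2}{\varphi}=\iint e^{n\,x\cdot x'/\epsilon^2}d\nu(x)\,d\nu(x')\le4\sum_{j>\ell}\frac{R^{2j}}{j!}\le N^{-2}.$$
Thus $J=N^{o(1)}$ suffices for $u=1/N$.

In both cases, move the centers of the net into $\mathcal C(\rho)$, at the cost of a constant factor in the radius. Markov's inequality with an extra factor $\log N$ completes the proof. □

### E. Reduction to local Fourier tests

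By Lemma 3, it remains to compare the subspaces of any two models $P,P'\in\mathcal C(\rho)$ whose observation laws are within $\eta_0$. Fix such a pair and put $\eta=3n\eta_0$. We call the $S^i$ *atoms* and the $S^{ij}$ *sums*. We write $A^\tau$ for the $\tau$-neighborhood of a set $A$.

Assign each observed index independently to $\omega_1$ with probability $K^{-1/4}$, and otherwise to $\omega_2$. The expected sizes are $m_1=K^{-1/4}m$ and $m_2=(1-o(1))m$. Let $L_1$ and $L$ be the corresponding maps of Lemma 2. The rescaled observations are $y_1=L_1x+e_1$ and $y_2=Lx+e_2$, with independent noises. Let $\Phi$ be the characteristic function of $e_2$. For either noise, $\Phi(\xi)\ge1/2$ when $\|\xi\|\le1$.

Call $(\omega_1,\omega_2)$ *good* if (8) holds for both maps and the bases of both models, and the conditional observation laws are within $n\eta_0$. By Lemma 2 and Markov's inequality, the pattern is good with probability at least $1-2/n$.

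**Lemma 4.** *Fix a constant $\tau>0$. For large $K$, every good pattern, and every Borel set $A$, there are weights $\lambda,\lambda'$ with values in $[0,1]$, equal to one on $A$ and zero outside $A^\tau$, such that $\nu=\lambda\,L_*P-\lambda'\,L_*P'$ satisfies*
$$|\Phi(\xi)\hat\nu(\xi)|\le\eta\quad\text{for all }\xi.\tag{9}$$
*Here $L_*P$ is the law of $Lx$ under $P$.*

*Proof.* Let $\hat x$ minimize $\|y_1-L_1\hat x\|$ over the union of the supports of $P$ and $P'$. For $v=L_1(\hat x-x)$, minimality gives $\|v\|^2\le2e_1\cdot v$. Given $x$, the vector $v$ lies in one of at most $k^2$ fixed subspaces of dimension at most $2r+1$. The entries of $e_1$ are independent and sub-Gaussian with variance proxy at most $1/m_1$. Hence $\|v\|\le\tau/4$ except with probability $Ck^2e^{-c\tau^2m_1}\le N^{-2}$. By (8), this implies $\|L\hat x-Lx\|\le\tau/3$.

Let $\lambda_0(x)$ be the probability, given $x$, that $L\hat x\in A^{\tau/2}$. The statistic $\mathbf 1\{L\hat x\in A^{\tau/2}\}e^{\mathrm i\xi\cdot y_2}$ has modulus at most one. Comparing its two means gives
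$$\Big|\Phi(\xi)\int\lambda_0(x)e^{\mathrm i\xi\cdot Lx}\,d(P-P')\Big|\le2n\eta_0.$$
By A2 and (8), $L$ is injective on the support of each model. On each support, $\lambda_0$ is therefore a function of $Lx$. Resetting it to one on $A$ and zero outside $A^\tau$ changes it by at most $N^{-2}$. □

**Lemma 5.** *Let $S$ be an atom of $P$. If, for every good pattern, $LS$ is within $\delta_1=o(1)$ of the image of an atom of $P'$, then $S$ is within $3\delta_1$ of an atom of $P'$.*

*Proof.* By (8), that atom $S'$ is within $o(1)$ of $S$. By A2, it is the same for all good patterns. Let $U'$ be its basis, and choose a unit $x\in S$ for which $e=x-\mathcal P_{S'}x$ has norm $\delta=d(S,S')$. On good patterns, $\operatorname{dist}(Le,LS')\le2\delta_1$, so
$$\|Le\|^2\le4\delta_1^2+2\|(LU')^TLe\|^2.$$
We have $\mathbb E\|Le\|^2=\delta^2$, and always $\|Le\|^2\le n\delta^2/m_2$. Since $(U')^Te=0$, A1 gives $\mathbb E\|(LU')^TLe\|^2\le\mu r\delta^2/m_2$. Taking expectations, $\delta^2\le4\delta_1^2+(2\mu r+2)\delta^2/m_2$. The claim follows. □

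**From now on we fix a good pattern, and all models and subspaces denote their images under $L$.** We choose orthonormal bases for these images. By (8), A2 holds with a fixed $\theta'<1/3$, and A3 holds with $b+o(1)$. Pure columns have norm at most $1+o(1)$, and all columns have norm at most two.

Two facts will be used repeatedly. First, within one model, coefficients supported on $s\le4$ blocks satisfy
$$\Big\|\sum_iU^i\beta_i\Big\|^2\ge(1-(s-1)\theta')\sum_i\|\beta_i\|^2.\tag{10}$$
Put $c_0=\sqrt{1-3\theta'}$. If $x,x'$ lie in different sums of one model, any block of $x$ whose index is not shared has norm at most $\|x-x'\|/c_0$. In particular, $x$ is within this distance of an atom, and distinct sums are at least $c_0$ apart.

Second, A3 implies that every component law $\pi$ and every unit vector $v$ in its subspace satisfy
$$\pi\{x:|v\cdot x|\le t\}\le Ct.\tag{11}$$

### F. Matching the sums

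Let $V$ be an atom or a sum of $P$, with law $\pi_V$. An atom of either model is *far from $V$* if some unit vector of $V$ is at distance at least $1/4$ from it. By dimension, every atom is far from every sum.

**Lemma 6.** *The points within distance $t$ of the atoms far from $V$ have $\pi_V$-mass at most $Ct$.*

*Proof.* For each far atom $S$, a top singular vector $v\in V$ gives $\operatorname{dist}(x,S)\ge|v\cdot x|/4$ on $V$. So each far atom contributes $O(t)$, by (11).

Atoms at distance more than $1/4$ from every unit vector of $V$ together contribute only points of norm at most $4t$. For each remaining atom, choose a unit vector of $V$ within $1/4$ of it. Within one model these vectors are $1/2$-separated, by (10) with $s=2$. There are thus at most $2\cdot5^{2r}$ remaining atoms. □

**Lemma 7.** *Let $V$ have weight $w$, and let $A_0\subset V$ satisfy $\pi_V(A_0)\ge c$. Suppose that, after deleting total mass $e$ from the models, $P$ equals $w\pi_V$ on $A_0^\tau$ and $P'$ is carried there by a subspace $V'$ of the same dimension. If $\tau>0$ is constant, then $d(V,V')\le C(\eta+e)/w$.*

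*Proof.* Let $\delta=d(V,V')>0$. Choose unit vectors $u\perp V'$ and $v\in V$ with $u\cdot x=\delta\,v\cdot x$ on $V$. By (11), after changing both signs if necessary, there is a constant $t'\in(0,\tau)$ such that $A=A_0\cap\{v\cdot x\ge t'\}$ has $\pi_V$-mass at least $c/4$.

Apply Lemma 4 to $A$ with radius $t'$, and take the imaginary part at $\xi=u$. The function $\sin(u\cdot x)$ vanishes on $V'$. On the support of $\pi_V$, it is nonnegative in $A^{t'}$ and at least $\delta t'/3$ in $A$. Hence $w\delta\le C(\eta+e)$. □

**Lemma 8.** *Every sum $V$ of weight $w\ge K\eta$ in one model is within $C\eta/w$ of a sum $V'$ of the other, whose weight is $w'\ge(1-o(1))w$.*

*Proof.* Let $V$ belong to $P$. For a small constant $t$, let $A$ be the set of points of $\operatorname{supp}\pi_V$ at distance at least $t$ from all atoms, and put $\tau=c_0t/5$. Lemma 6 gives $\pi_V(A)\ge1-Ct$. Some $A_0\subset A$ of diameter at most $\tau$ therefore has mass at least a positive constant.

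The set $A_0^\tau$ has diameter at most $3\tau$, and its distance from all atoms is at least $t-\tau>3\tau/c_0$. By (10), it meets at most one sum of each model. By (9) at $\xi=0$, it does meet a sum $V'$ of $P'$. Lemma 7 gives $d(V,V')\le C\eta/w=o(1)$.

Now let $t$ be any small constant, with $A$ and $\tau$ defined as before. Every point of $A^\tau$ is within $\tau+o(1)$ of $V'$ and at least $t-\tau$ from all atoms. By (10), no other sum of $P'$ meets $A^\tau$. Then (9) at zero gives $w'\ge(1-Ct)w-\eta$. Since $t$ is arbitrary, the claim follows. □

**Lemma 9.** *If two distinct sums containing an atom $S$ are each within $\zeta=o(1)$ of a sum of the other model, then $S$ is within $C\zeta$ of an atom of that model.*

*Proof.* The two approximating sums $V_1',V_2'$ are distinct, because the original sums are $c_0$ apart. A unit $x\in S$ is within $\zeta$ of points $x_1\in V_1'$ and $x_2\in V_2'$. By (10), the unshared blocks of $x_1$ have norm at most $2\zeta/c_0$. Since $\|x_1\|\ge1-\zeta$, the two sums share an atom. It is unique, and $x$ is within $C\zeta$ of it. □

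Fix a cutoff $w_0\ge2K\eta$, and put $\zeta=C\eta/w_0=o(1)$. By Lemma 8, each sum of weight at least $w_0$, in either model, is within $\zeta$ of a sum of the other. Call both sums *active*. Since distinct sums are $c_0$ apart, this pairs the active sums bijectively. Applying Lemma 8 in both directions shows that paired weights have ratio $1+o(1)$.

Delete the components on inactive sums, whose total weight is at most $k^2w_0$. For the remaining measures, Lemma 4 gives
$$|\hat\nu(\xi)|\le\eta/|\Phi(\xi)|+k^2w_0.\tag{12}$$

**Lemma 10.** *Let an atom $S$ of $P$ lie in at most one active sum $V$, paired with $V'$. Let $S'$ be the atom of $P'$ with $d(S,S')<1/4$, if there is one. For a small constant $t$, let $A$ consist of the points of $\operatorname{supp}\pi_S$ at distance at least $t$ from the atoms far from $S$, and put $\tau=c_0t/5$.*

*Then $\pi_S(A)\ge1-Ct$, and the only remaining components that can meet $A^\tau$ are those on $S,V,S',V'$. If $S'$ and $V'$ both exist, then $S'\subset V'$.*

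*Proof.* By A2, $S'$ is unique and all atoms other than $S,S'$ are far from $S$. The mass bound is Lemma 6.

Points of $A$ have norm at least $t$. By (10), they are at least $c_0t$ from the sums of $P$ not containing $S$. They are therefore at least $c_0t-2\zeta>\tau$ from the active sums of $P'$ other than $V'$.

Finally, a unit vector of $S'$ is within $1/4+\zeta$ of $V'$. If $S'$ were not a summand of $V'$, this distance would be at least $1/\sqrt3$, by (10) with $s=3$. □

Suppose that $S$ lies in no active sum and that $k^2w_0=o(p_*)$. Then (12) at zero shows that $S'$ exists, and Lemma 7 gives
$$d(S,S')\le Ck^2w_0/p_*.\tag{13}$$

### G. Proof of Theorem 2

Take $w_0=\sqrt\eta$, so that $\zeta=N^{-1/4+o(1)}$. By Lemmas 3 and 5 and symmetry, it suffices to show that each atom $S$ of $P$ is within $C\rho T^{-(r+1)}$ of an atom of $P'$. By (2), this target is at least $N^{-o(1)}$.

If $S$ lies in two or more active sums, use Lemma 9. If it lies in none, use (13). Suppose therefore that it lies in exactly one, and adopt the notation of Lemma 10.

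Let $p,w,p',w'$ be the weights of $S,V,S',V'$, with $p'=0$ if $S'$ does not exist. Then $w\le\rho p$ and $w'=(1+o(1))w$. We may assume $p'\le p$. Otherwise, apply the whole argument to $S'$ with the models exchanged; the only atom of $P$ within $1/4$ of $S'$ is $S$.

Let $t$ be a small constant depending on $\gamma$, and put $T_0=(1-t)T$. Here $\Phi(\xi)=\exp(-\epsilon^2\|\xi\|^2/(2m_2))$, so (12) gives
$$|\hat\nu(\xi)|\le N^{-t/2}=o(p_*)\quad\text{for }\|\xi\|\le T_0.\tag{14}$$

*1) Locating the atom within $O(1/T)$.* Let $z(x)\in\mathbb R^r$ be the coordinates of the projection of $x$ onto the orthogonal complement of $S$ in $V$. Choose $f\in\mathcal E$ with $\|f\|_1=1$ and $f(0)\ge(1-t)\Lambda_r$. Take $\nu$ for the set $A$ and radius $\tau$ of Lemma 10. Fourier inversion and (14) give
$$\int f(T_0z(x))\,d\nu(x)=o(p_*).$$

Since $z=0$ on $S$, the component on $S$ contributes at least $(1-Ct)p\Lambda_r$ to this integral.

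On $A^\tau$ we have $\|\mathcal P_Sx\|\le1+2\tau$. Let $f_+,f_-$ be the positive and negative parts of $f$. By A3, the component on $V$ contributes at least
$$-w\,\frac{b+o(1)}{\kappa_{2r}}\,\kappa_r(1+2\tau)^r\,T_0^{-r}\,\|f_-\|_1.$$
Projection from $V'$ onto $V$ has Jacobian $1-o(1)$ and preserves both $z(x)$ and $\mathcal P_Sx$. The component on $V'$, which enters $\nu$ with a negative sign, therefore satisfies the same bound with $f_+$ in place of $f_-$. By (4), the two mixed components together contribute at least
$$-(1+Ct)\,w\Lambda_r/\rho^*\ \ge\ -(1+Ct)(1-\gamma)\,p\Lambda_r.$$

For small $t$, the remaining positive amount must be cancelled by the component on $S'$. Thus $S'$ exists and, since $p'\le p$,
$$\int|f(T_0z(x))|\,d\pi_{S'}(x)\ge\gamma\Lambda_r/2.\tag{15}$$

Put $\delta=d(S,S')$. Because $S'\subset V'$ and $d(V,V')\le\zeta$, the restriction of $z$ to $S'$ has norm at least $\delta-\zeta$. Hence $\|z(x)\|\ge(\delta-\zeta)|v\cdot x|$ on $S'$ for some unit $v\in S'$.

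The function $f$ is bounded and vanishes at infinity. By (11), the left side of (15) therefore tends to zero as $T_0(\delta-\zeta)\to\infty$. It follows that $\delta\le\zeta+C/T_0\le C_1/T$ for a constant $C_1$.

*2) Refining the location.* Let $z'(x)$ be the projection of $x$ onto the orthogonal complement $F'$ of $S'$ in $V'$. Its norm $\delta'$ on $S$ lies in $[\delta-\zeta,\delta]$. Choose unit vectors $u\in F'$ and $v\in S$ with $u\cdot x=\delta'v\cdot x$ on $S$. As in Lemma 7, we may assume that $A_+=A\cap\{v\cdot x\ge t'\}$ has $\pi_S$-mass at least $1/4$, for a constant $t'\in(0,\tau)$.

By dilation, there is a real Schwartz function $\psi$ on $F'$ with spectrum in the ball of radius $1/2$ and with $\psi\ge1/2$ on the ball of radius $2C_1$. Put
$$H(x)=(u\cdot z'(x))\,\psi(Tz'(x)),$$
and take $\nu$ for the set $A_+$ and radius $t'$. By (14), $|\int H\,d\nu|\le CN^{-t/2}$.

The function $H$ vanishes on $S'$. On the support of $\pi_S$, it is nonnegative in $A_+^{t'}$ and at least $\delta't'/2$ in $A_+$. Under both $\pi_V$ and $\pi_{V'}$, the variable $z'(x)$ has density at most $C$. Each mixed component therefore contributes at most $CwT^{-(r+1)}$ in magnitude. Consequently,
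$$cp\,\delta'\le CwT^{-(r+1)}+CN^{-t/2}.$$
Since $w\le\rho p$, $p\ge N^{-o(1)}$, and $\delta\le\delta'+\zeta$, we obtain $\delta\le C\rho T^{-(r+1)}$. □

### H. Proof of Theorem 3

If $S^i$ lies in two sums of weight at least $p_*$, Lemmas 8 and 9 place it within $C\eta/p_*$ of an atom of $P'$.

If $q_i=0$, take $w_0=2K\eta$. Active sums have positive weight, so none contains $S^i$, and (13) gives distance at most $Ck^2K\eta/p_*$.

Both bounds are $N^{-1/2+o(1)}$, because $K\le\log N$. Lemmas 3 and 5 complete the proof. □

### I. Proof of Theorem 4

*1) Uniform noise.* Take $w_0=\sqrt\eta$ and $\bar T=\eta^{-1/(4r+1)}$. As in Appendix G, only an atom in exactly one active sum needs attention, and we may assume $p'\le p$. By Lemma 10, the local measure $\nu$ is supported on $V\cup V'$, and hence within $2\zeta$ of $V$. We claim that
$$|\hat\nu(\xi)|\le N^{o(1)}/\bar T\quad\text{for }\xi\in V,\ \|\xi\|\le\bar T.\tag{16}$$

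By the Cauchy–Binet formula, an orthonormal basis of $V$ has a $2r\times2r$ submatrix whose determinant has magnitude at least $n^{-r}$. Its singular values are at most one, so the smallest is at least $n^{-r}$. Hence there is $\tilde\xi$ supported on these $2r$ coordinates with $\mathcal P_V\tilde\xi=\xi$ and $\|\tilde\xi\|\le n^r\bar T$. It satisfies $|\hat\nu(\xi)-\hat\nu(\tilde\xi)|\le4\zeta n^r\bar T$.

Put $\sigma_2=\epsilon/\sqrt{m_2}$. For uniform noise, $\Phi(\xi)=\prod_l\sin(\sigma_2\xi_l)/(\sigma_2\xi_l)$. Move each of the $2r$ coordinates of $\tilde\xi$ by at most $1/(\sigma_2\bar T)$, so that its product with $\sigma_2$ is at least $1/\bar T$ from $\pi\mathbb Z$. At the resulting frequency, $|\Phi|\ge N^{-o(1)}\bar T^{-4r}$. Since $\hat\nu$ is $4$-Lipschitz, (12) gives
$$|\hat\nu(\xi)|\le N^{o(1)}\big(\eta\bar T^{4r}+\sqrt\eta\,\bar T+1/\bar T\big),$$
which proves (16).

Now repeat step 1 of Appendix G with $T_0=\bar T$ and with (16) in place of (14). The mixed components contribute $O(\bar T^{-r})=o(p_*)$, whatever the ratio. Hence (15) holds, and $d(S,S')\le\zeta+C/\bar T$. Lemmas 3 and 5 give the stated rate.

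*2) Truncated Gaussian noise.* Let $\epsilon'=\epsilon/\sqrt{6\log N}$. Condition a centered Gaussian of variance $(\epsilon')^2/n$ to lie in $[-\epsilon/\sqrt n,\epsilon/\sqrt n]$. This changes the law of one entry by at most $2N^{-3}$ in total variation, and the joint law of all $nN$ entries by $o(1)$. Condition (2) holds for $\epsilon'$ with $K/2$ in place of $K$. Theorem 1 at noise level $\epsilon'$ proves the claim. □
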